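# Planning replication studies with predictive power: Type-II error control and publication bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** The size of a replication study is usually computed from the original estimate, so its nominal power is not a frequentist error rate. We study the Type-II error rate of the whole plan, defined as the probability that a replication is launched and fails. For normal estimates of a common effect with known variances, we prove that the smallest sample size with predictive power $1-\beta$ keeps this rate at most $\beta$ for every effect size. This holds for every monotone success criterion, including the two-trials rule and the sceptical $p$-value. A closed-form adjustment preserves the guarantee when original studies are selected at a known threshold. For one-sided $t$-tests we prove the corresponding bound for all non-negative effects, with or without selection for significance, and show that the range of original results our design replicates cannot be enlarged. Without selection, the guarantee extends to several normal endpoints with proportional known covariances, if the success region is convex and closed under upscaling. None of these bounds is asymptotic.

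## 1 Introduction

Large replication projects choose each sample size to give high power at the original effect estimate (Open Science Collaboration, 2015; Camerer et al., 2016). A failed replication is then read as evidence against the original finding. That reading requires the stated power to be an error guarantee, which it is not. The original estimate is noisy and has usually been selected for significance, so the actual power can be far lower (Anderson and Maxwell, 2017). Vu (2024) showed that the expected replication rate falls short of the target even without publication bias; see also Vu and Faridani (2026).

Micheloud, Balabdaoui and Held (2023) recalibrated the sceptical $p$-value of Held (2020) to obtain exact overall Type-I error control at each fixed variance ratio. They also planned sample sizes with conditional and with predictive power. Their overall Type-I error rate is a probability over both studies, whereas their power calculations take the original result as given. A matching guarantee for the second kind of error is therefore missing. Predictive power (Spiegelhalter and Freedman, 1986) has been recommended for replication studies on Bayesian grounds (Micheloud and Held, 2022; Pawel, Consonni and Held, 2023), but to our knowledge it has not been shown to provide one.

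The closest frequentist methods calibrate the average power approximately (Fay, Halloran and Follmann, 2007; McShane and Böckenholt, 2016), or power the replication at a lower confidence limit (Taylor and Muller, 1996; Perugini, Gallucci and Costantini, 2014; Anderson, Kelley and Maxwell, 2017). The latter approach gives a guarantee if the error is split: confidence $1-\beta_1$ and power $1-\beta_2$ bound the failure probability by $1-(1-\beta_1)(1-\beta_2)$. Splitting is expensive. For an unselected original study with one-sided $p$-value 0.005, a bound of 10% with an equal split requires about 14 times the original sample size.

In this paper we show that no splitting is needed. Planning with predictive power $1-\beta$ already bounds the probability of a failed replication by $\beta$, for every true effect. In the example, 3.1 times the original sample size is enough. We also obtain such guarantees under selection at a known threshold, for $t$-tests, and for several endpoints. Stein's (1945) two-stage test guarantees power at a specified effect whatever the variance. Here the effect need not be specified either, and the price is that weak original results are not replicated.

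Our starting point is prediction conditional on a sufficient statistic (Faulkenberry, 1973), in the selective form that Hung and Fithian (2020) applied to replication studies. These methods take the future sample size as fixed, and a data-dependent choice can invalidate a test (Proschan and Hunsberger, 1995). Some restricted choices are known to be harmless for the $z$-test (Chen, DeMets and Lan, 2004). Our key step is that conditional $p$-values remain valid whenever stronger original results lead to smaller replications.

Section 2 defines the Type-II error rate, gives the results for known and unknown variances, and describes the limits of what can be achieved. Section 3 treats several endpoints and general data. Section 4 contains an application and Section 5 a discussion. All proofs are in the Supporting Material (SM).

## 2 A frequentist framework for replication designs

Let $\hat\theta_o$ and $\hat\theta_r$ be normal estimates of a common effect $\theta$, with known standard errors $\sigma_o$ and $\sigma_r$. Write $z_i=\hat\theta_i/\sigma_i$, $\mu=\theta/\sigma_o$, and $c=\sigma_o^2/\sigma_r^2$ for the relative sample size. Then $z_o\sim \mathrm N(\mu,1)$, and given $z_o$ and the chosen $c$, we have $z_r\sim \mathrm N(\sqrt c\,\mu,1)$. We write $p_o=1-\Phi(z_o)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

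An original study is considered only if $z_o>a$, where $a$ is known, and all probabilities are conditional on this event. The value $a=-\infty$ means no selection, and $a=z_\alpha$ means selection for significance. As in Hung and Fithian (2020), all results above $a$ are assumed equally likely to be considered. Nothing is assumed about how often other results are published. The *adjusted original $p$-value* is $\tilde p_o=p_o/\{1-\Phi(a)\}$.

### 2.1 Designs and the Type-II error rate

A *success criterion* has the form $z_r\ge k(z_o,c)$, where $k$ may be infinite. It is *monotone* if $k$ is nonincreasing in $z_o$. The dependence on $c$ is unrestricted. The two-trials rule has $k=z_\alpha$ for $z_o\ge z_\alpha$ and $k=\infty$ otherwise. The sceptical $p$-value has
$$k(z_o,c)=z_\gamma\sqrt{1+c/(z_o^2/z_\gamma^2-1)}\quad\text{for } z_o>z_\gamma>0,$$
and $k=\infty$ otherwise. It is monotone whether the level $\gamma$ is nominal, golden, or controlled and hence dependent on $c$.

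Let $0<c_1<c_2<\cdots$ be the available relative sample sizes. A *design* is a measurable function $N(z_o)\in\{1,2,\dots,\infty\}$. If $N<\infty$, a replication of size $c_N$ is launched, and otherwise none is. A design is *monotone* if $N$ is nonincreasing. Its *Type-II error (T2E) rate* is
$$\mathrm{T2E}(\mu)=\Pr\nolimits_\mu(\text{a replication is launched and fails}).\tag{1}$$

The rate (1) is not conditional on a launch, because that conditional rate cannot be controlled. As $\mu\downarrow0$, a level-$\alpha$ test fails with probability tending to $1-\alpha$ at every finite sample size. In particular, the usual conditional power design replicates every significant result, so under selection for significance its T2E rate tends to $1-\alpha$.

### 2.2 Type-II error control for known variances

Define
$$\mathrm{PP}(z_o,c,k)=1-\frac{\Phi\!\left(\dfrac{k-\sqrt c\,z_o}{\sqrt{1+c}}\right)}{\Phi\!\left(\dfrac{z_o+\sqrt c\,k-(1+c)a}{\sqrt{c(1+c)}}\right)}.\tag{2}$$
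Without selection the denominator is one. Then (2) is the ordinary predictive power, the average of $\Phi(\sqrt c\,\mu-k)$ over $\mu\sim\mathrm N(z_o,1)$. With selection, (2) is one minus the selective $p$-value for a decline in effect, evaluated at a borderline replication result $z_r=k$.

The *predictive design* uses the smallest $c_n$ with $\mathrm{PP}\{z_o,c_n,k(z_o,c_n)\}\ge1-\beta$, and does not launch if there is none.

**Theorem 1.** *Let $0<\beta<1$ and $-\infty\le a<\infty$.*

*(a) If a monotone design launches only when $\mathrm{PP}\ge1-\beta$, then $\mathrm{T2E}(\mu)\le\beta$ for every real $\mu$.*

*(b) For every monotone criterion the predictive design is monotone, so (a) applies.*

*(c) Equality holds for every $\mu$ if all originals are replicated with the same $c$, and $k$ is chosen to make $\mathrm{PP}=1-\beta$.*

The proof is in SM B. For fixed finite $k$, expression (2) tends to $1-\tilde p_o$ as $c\to\infty$. A large enough sample size therefore exists whenever $\tilde p_o<\beta$.

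Theorem 1 gives a failed replication a precise meaning. Allow the two studies to have different effects $\theta_o$ and $\theta_r$. Failure becomes less likely as $\theta_r$ increases, so it is a valid level-$\beta$ rejection of the hypothesis $\theta_r\ge\theta_o$. If this hypothesis holds for each of $m$ independent findings considered, the number of failures is stochastically at most $\mathrm{Bin}(m,\beta)$, whatever the effects are.

Two further settings are covered directly. A known between-study variance can be added to $\sigma_o^2$ and $\sigma_r^2$, with $a$ and $k$ rescaled accordingly. If the original result was chosen as the largest of several independent $z$-values, one conditions on the others and takes $a$ to be the runner-up.

### 2.3 Type-II error control for unknown variances

Now let both studies use $t$-tests, with a common standardized effect. The original statistic $t_o$ has $\nu_o\ge1$ degrees of freedom and noncentrality $\mu$. It is considered if $t_o>a$, where $a=-\infty$ or $a\ge0$. Let $G(x,\mu)$ be the probability that $t_o>x$ before selection, and put
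$$H(x,\mu)=G(x,\mu)/G(a,\mu),\qquad \tilde p_o=H(t_o,0).$$
As a function of $\mu$, $H(t_o,\mu)$ is the selection-adjusted confidence distribution. Without selection it is also the usual noninformative posterior (Lecoutre, 1999).

The $n$th available replication has noncentrality $\sqrt{c_n}\,\mu$ and $\nu_n$ degrees of freedom. Here $c_n\uparrow\infty$, and the positive integers $\nu_n$ are nondecreasing. Success means significance at the one-sided level $\alpha$. Let $\pi_\nu(y)$ be the power of this test with $\nu$ degrees of freedom and noncentrality $y$. Define
$$\mathrm{PP}^+(x,n)=\alpha H(x,0)+\int_0^\infty\pi_{\nu_n}(\sqrt{c_n}\,\mu)\,H(x,d\mu).\tag{3}$$
This is predictive power with negative effects replaced by zero. It is at least as large as the version without this replacement, so the bound below covers that version too.

**Theorem 2.** *Let $0<\alpha<1/2$ and $0<\beta\le(1-\alpha)/2$. Every design that launches only when $\mathrm{PP}^+(t_o,N)\ge1-\beta$ satisfies $\mathrm{T2E}(\mu)\le\beta$ for all $\mu\ge0$.*

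*The design that uses the smallest such $N$ launches if and only if $\tilde p_o<\beta/(1-\alpha)$, and it has $\sup_{\mu>0}\mathrm{T2E}(\mu)=\beta$.*

The proof, in SM C, rests on two ordering properties of the noncentral $t$ distribution. One concerns its selection-adjusted confidence limits and the other its power curves.

### 2.4 Limits of Type-II error control

**Theorem 3.** *Suppose a design satisfies $\mathrm{T2E}(\mu)\le\beta$ for all $\mu>0$.*

*(a) In the normal or the $t$ model, if success requires significance of the replication at level $\alpha$, then $\Pr_0(\text{launch})\le\beta/(1-\alpha)$. A monotone design can therefore launch only if $\tilde p_o\le\beta/(1-\alpha)$.*

*(b) In the normal model without selection, suppose the design launches throughout an interval $J\subset(0,\infty)$ of length $L$. Then its predictive power satisfies*
$$\frac1L\int_J\mathrm{PP}\,dz_o\ \ge\ 1-\beta-\frac{\sqrt{2/\pi}}{L}.$$

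By (a), the launch threshold in Theorem 2 is the best possible. By (b), predictive power $1-\beta$ is also necessary on average over long ranges of original results.

Monotonicity cannot be dropped from Theorem 1(a). Take $a=-\infty$, $\beta<1/2$ and $k=\sqrt c\,z_o-z_\beta\sqrt{1+c}$, so that $\mathrm{PP}=1-\beta$. Failure is then the event $(\sqrt c\,\eta-\xi)/\sqrt{1+c}>z_\beta$, where $\eta$ and $\xi$ are the two standardized estimation errors. If $c$ may depend freely on $\eta$, its probability has supremum $\beta+\exp(-z_\beta^2/2)/4$ (Proschan and Hunsberger, 1995).

## 3 Beyond a single normal effect

### 3.1 Several endpoints

Let $z_o\sim\mathrm N_d(\mu,\Sigma)$ and $z_r\sim\mathrm N_d(\sqrt c\,\mu,\Sigma)$, with $\Sigma$ known and nonsingular, and with no selection. Success means $z_r\in K$ for a fixed set $K$. The predictive power is the probability of $K$ under $\mathrm N_d\{\sqrt c\,z_o,(1+c)\Sigma\}$.

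**Theorem 4.** *Let $0<\beta\le1/2$. Suppose $K$ is closed and convex, and $tK\subseteq K$ for all $t\ge1$. Every design that launches only with predictive power at least $1-\beta$ satisfies $\mathrm{T2E}(\mu)\le\beta$ for all $\mu\in\mathbb R^d$.*

An example is the requirement that all of $d$ correlated co-primary endpoints be significant. No adjustment of $\beta$ for the number of endpoints is needed.

Convexity cannot be dropped. Suppose success means that at least one of $d$ independent endpoints exceeds $z_{\alpha/d}$. For $\mu=0$ and $c=1$, the mean predictive power is $1-\Phi(z_{\alpha/d}/\sqrt3)^d$, which tends to one as $d\to\infty$. A launch with $c=1$ is thus almost always allowed, and it fails with probability at least $1-\alpha$. By continuity the violation persists for small positive effects.

### 3.2 General data and selection rules

Let the original data $D_0$ and the replication observations $D_1,D_2,\dots$ be independent random vectors, from any statistical model. Let $T_n$ be sufficient for the parameter in the model for $(D_0,\dots,D_n)$, and let $T_{n+1}$ be a function of $(T_n,D_{n+1})$. The original study is selected with probability proportional to a known function $w(D_0)$. For a real summary $X=X(D_0)$, define
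$$q_n(x,t)=\frac{\mathrm E[w(D_0)\,1\{X\ge x\}\mid T_n=t]}{\mathrm E[w(D_0)\mid T_n=t]}.$$
By sufficiency, $q_n$ does not depend on the parameter.

**Theorem 5.** *If $N$ is a nonincreasing function of $X$, then for every parameter value*
$$\Pr\{N<\infty,\ q_N(X,T_N)\le\beta\mid\text{selection}\}\le\beta.$$
*Hence the T2E rate is at most $\beta$ if the design launches only when every failing replication outcome would give $q_N\le\beta$.*

For binary or count data, $T_n$ consists of the pooled totals. For observations from a common unknown distribution, $T_n$ is the unordered pooled sample and $q_n$ is a weighted permutation $p$-value. Whether a finite sample size meets the launch condition depends on the model and the criterion.

## 4 Application

Table 1 gives relative sample sizes for the two-trials rule with $\alpha=0.025$ and $\beta=0.1$. The four values of $p_o$ are rounded original $p$-values from the Experimental Economics Replication Project (Camerer et al., 2016), as tabulated by Micheloud et al. (2023).

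| $p_o$ | Conditional power | Predictive design, $a=-\infty$ | Predictive design, $a=z_\alpha$ |
|---|---|---|---|
| 0.0002 | 0.8 | 1.2 | 1.4 |
| 0.0005 | 1.0 | 1.5 | 2.3 |
| 0.005 | 1.6 | 3.1 | no launch |
| 0.015 | 2.2 | 6.2 | no launch |

*Table 1: Required relative sample size $c$.*

For convincing original studies the guarantee is affordable, even under selection. Selection for significance allows a launch when $p_o<\alpha\beta=0.0025$. By Theorem 3(a), no monotone design with the same guarantee can go beyond $p_o=0.0026$.

Seven of the sixteen significant original studies in this project have a reported $p_o$ below 0.0025. Six of their replications were significant, compared with four of the other nine. This comparison is only descriptive, since the project used conditional power.

## 5 Discussion

In the settings above, predictive power has a frequentist justification that conditional power lacks. It bounds the probability of a failed replication without a prior distribution or a minimal effect size being assumed correct. The option not to launch is essential to this. It means that no replication can carry the guarantee within the given plan, and a weak finding may still be worth replicating for other reasons.

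The results assume that the selection rule is known. Some such assumption is unavoidable: if $a$ could be arbitrarily large, a monotone design that ever launches might always launch, contrary to Theorem 3(a). We have not treated unknown heterogeneity.

If $k$ does not depend on $c$, the overall Type-I error rate is unaffected by the design, because $z_r$ is standard normal under the null at every sample size. Both errors are then controlled together. For the sceptical $p$-value, where $k$ depends on $c$, our results concern only the Type-II error.

## Supporting Material

### A Conditional $p$-values at a data-dependent sample size

**Lemma 1.** *Let $X$ be real and let $X,T_1,T_2,\dots$ be a Markov chain. Put $q_n(x,t)=\Pr(X\ge x\mid T_n=t)$. If $N$ is nonincreasing, then*
$$\sum_{n\ge1}\Pr\{N(X)=n,\ q_n(X,T_n)\le\beta\}\le\beta.$$

*Proof.* Call $B\subseteq\mathbb R$ an upper set if it is empty, all of $\mathbb R$, or a half-line unbounded above. Any two upper sets are nested. For such $B$ define
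$$F_n(B)=\mathrm E\min\{\beta,\Pr(X\in B\mid T_n)\}.$$
The Markov property gives $\Pr(X\in B\mid T_{n+1})=\mathrm E\{\Pr(X\in B\mid T_n)\mid T_{n+1}\}$. By Jensen's inequality, $F_n(B)\le F_{n+1}(B)$.

Let $B_n=\{x:N(x)\le n\}$. These are increasing upper sets, with $B_0=\emptyset$. Condition on $T_n=t$. The set $\{x:q_n(x,t)\le\beta\}$ is an upper set with conditional probability $r\le\beta$. Let $b'\le b$ be the conditional probabilities of $B_{n-1}$ and $B_n$. By nestedness, the $n$th event has conditional probability
$$\min(r,b)-\min(r,b')\le\min(\beta,b)-\min(\beta,b').$$
Taking expectations, the first $L$ terms sum to at most
$$\sum_{n=1}^L\{F_n(B_n)-F_n(B_{n-1})\}\le F_L(B_L)\le\beta,\tag{4}$$
because $F_n(B_{n-1})\ge F_{n-1}(B_{n-1})$. ∎

Each term depends only on the law of the pair $(X,T_n)$. The lemma therefore also holds whenever these pair laws can be realized by a Markov chain.

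*Proof of Theorem 5.* After selection, $D_0,D_1,\dots$ are still independent. Hence $X,T_1,T_2,\dots$ is a Markov chain, and $q_n$ is its conditional tail function. Apply Lemma 1. ∎

### B Proof of Theorem 1

For a replication of size $c_n$, put $T_n=z_o+\sqrt{c_n}\,z_r$. We can realize $T_n-z_o$ as a Brownian motion with drift $\mu$, independent of $z_o$ and observed at time $c_n$. So Lemma 1 applies with $X=z_o$.

Write $c=c_n$. Given $T_n$, the variable $z_o$ is normal with mean $m=T_n/(1+c)$ and variance $\omega^2=c/(1+c)$, truncated to $(a,\infty)$. Therefore
$$q_n(z_o,T_n)=\frac{\Phi\{(m-z_o)/\omega\}}{\Phi\{(m-a)/\omega\}}=1-\mathrm{PP}(z_o,c,z_r).$$
Since $z_o>a$ and $\log\Phi$ is strictly concave, this is strictly increasing in $m$, and so in $z_r$. A failure, $z_r<k$, thus implies $q_n\le1-\mathrm{PP}(z_o,c,k)\le\beta$. Lemma 1 gives (a).

We have just seen that PP decreases in $k$. It increases in $z_o$, because the numerator in (2) decreases and the denominator does not. For a monotone criterion, any $c_n$ that suffices at $z_o$ therefore suffices at all larger values. This proves (b).

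In (c), failure is the event $q_n<\beta$ for a fixed $n$, and $q_n$ is uniform. ∎

### C Proof of Theorem 2

#### C.1 Tilted chi distributions

For $d\ge1$, $p>0$ and real $y$, let $W$ have density $f(w)\propto w^{d-1}\exp(-pw^2/2+yw)$ on $w>0$. Write $m=m_d(y)$ for its mean. The $y$-derivatives $m'$ and $m''$ are its variance and third central moment.

**Lemma 2.**

*(i) $m'\le1/p$, and $ym'\le m$ for $y\ge0$.*

*(ii) $m''\ge0$.*

*(iii) As functions of $p$, $m$ is strictly decreasing and $m'$ is nonincreasing.*

*(iv) $y/m(y)$ is nondecreasing and concave on $y\ge0$.*

*Proof.* (i) The density $f$ is the $\mathrm N(y/p,1/p)$ density times a nondecreasing log-concave function. A nondecreasing factor cannot lower the mean, so $m\ge y/p$. A log-concave factor cannot raise the variance of a normal law (Brascamp and Lieb, 1976), so $m'\le1/p$.

(ii) On $0\le t<m$, the function $\log f(m+t)-\log f(m-t)$ vanishes at zero and is convex. Indeed, its second derivative is $(d-1)\{(m-t)^{-2}-(m+t)^{-2}\}$. For $t>m$ we have $f(m-t)=0$. So $\delta(t)=f(m+t)-f(m-t)$ is nonpositive below some $t_0$ and nonnegative above it. Since $\int_0^\infty t\delta(t)\,dt=0$,
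$$m''=\int_0^\infty t(t^2-t_0^2)\,\delta(t)\,dt\ge0.$$

(iii) We have $-2\,\partial_pm=\mathrm{Cov}(W,W^2)>0$ and
$$-2\,\partial_pm'=\mathrm{Cov}\{(W-m)^2,W^2\}=\mathrm{Var}\{(W-m)^2\}+2mm''\ge0.$$

(iv) The first derivative is $(m-ym')/m^2\ge0$. The second is $-ym''/m^2-2m'(m-ym')/m^3\le0$. ∎

#### C.2 Ordering of the confidence limits

Put $a_+=\max(a,0)$. For $x>a_+$ and $H(x,0)<u<1$, let $\vartheta(x,u)>0$ solve $H(x,\vartheta)=u$. For $u\le H(x,0)$, set $\vartheta(x,u)=0$. The solution exists because $H\to1$ as $\mu\to\infty$, and the next proof shows that it is unique.

**Lemma 3.** *If $a_+<x'\le x$, then $\vartheta(x',u)/\vartheta(x,u)$ is nondecreasing in $u>H(x',0)$.*

*Proof.* Let $S^2\sim\chi^2_{\nu_o}/\nu_o$ with $S>0$, and let $\phi$ be the standard normal density. Then
$$G(x,\mu)=\mathrm E\,\Phi(\mu-xS)=\int_{-\infty}^\mu g(x,y)\,dy,\qquad g(x,y)=\mathrm E\,\phi(y-xS).$$
For $x>0$, the law of $xS$ weighted by $\phi(y-xS)$ is that of Lemma 2, with $d=\nu_o$ and $p=1+\nu_o/x^2$. Call its mean $m(x,y)$, and put $m(0,y)=0$. Then
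$$\partial_y\log g=m(x,y)-y,\qquad -\partial_xG(x,\mu)=g(x,\mu)\,m(x,\mu)/x.$$
By Lemma 2, $m$ is strictly increasing in $x\ge0$. Also, $j(x,y)=1-\partial_ym(x,y)$ is nonnegative and nonincreasing in $x$.

Let $\Lambda=g/G$. We have
$$\frac1{\Lambda(x,\mu)}=\int_0^\infty\exp\Big[-\int_{\mu-t}^{\mu}\{m(x,y)-y\}\,dy\Big]\,dt.$$
Hence $\Lambda$ is strictly increasing in $x\geq0$. Let $Q_x$ be the probability law of $t$ with density proportional to this integrand. For $x_1<x_2$, the ratio $dQ_{x_2}/dQ_{x_1}$ decreases in $t$. So $Q_x$ is stochastically decreasing in $x$. Differentiation gives
$$-\partial_\mu\log\Lambda(x,\mu)=\int\Big\{\int_{\mu-t}^{\mu}j(x,y)\,dy\Big\}\,Q_x(dt).$$
The inner integral is nondecreasing in $t$ and nonincreasing in $x$. The whole expression is therefore nonincreasing in $x$.

It follows that, for $0\le a<x$, the factor $1-\Lambda(a,\mu)/\Lambda(x,\mu)$ is positive and nondecreasing in $\mu$. For $a=-\infty$ we take this factor to be one. In both cases $\partial_\mu H>0$, and
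$$V(x,\mu):=\frac{\mu\,\partial_\mu H}{-\partial_xH}=\frac{x\mu}{m(x,\mu)}\Big\{1-\frac{\Lambda(a,\mu)}{\Lambda(x,\mu)}\Big\}.$$
By Lemma 2(iv), $V$ is positive and nondecreasing in $\mu>0$. Implicit differentiation gives
$$\log\frac{\vartheta(x,u)}{\vartheta(x',u)}=\int_{x'}^x\frac{ds}{V\{s,\vartheta(s,u)\}},$$
and the right-hand side is nonincreasing in $u$. ∎

#### C.3 Ordering of the power curves

**Lemma 4.** *For positive integers $\nu\le\nu'$, let $\rho=\pi_{\nu'}^{-1}\circ\pi_\nu$. On $y>0$, the ratio $\rho(y)/y$ lies in $(0,1]$ and is nonincreasing.*

*Proof.* Assume $\nu<\nu'$. The one-sided $t$-test is uniformly most powerful unbiased (Lehmann and Romano, 2005, Chapter 5). Discarding degrees of freedom therefore cannot raise its power, so $0<\rho(y)\le y$.

Suppose the ratio is not nonincreasing. Then there are $0<y_1<y_2$ and $\kappa\in(0,1)$ such that $\Delta(y)=\pi_{\nu'}(\kappa y)-\pi_\nu(y)$ satisfies
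$$\Delta(0)=0,\qquad\Delta(y_1)>0,\qquad\Delta(y_2)<0.\tag{5}$$

Write $\pi_\nu(y)=\Pr(W-Z\le y)$, where $Z$ is standard normal and $W$ is an independent positive multiple of a $\chi_\nu$ variable. Define $W'$ likewise for $\nu'$. Put $\tilde W=W'/\kappa+\epsilon Z'$, with $\epsilon^2=\kappa^{-2}-1$ and $Z'$ an independent standard normal. Then $\Delta=h*\phi$, where $h$ is the distribution function of $\tilde W$ minus that of $W$.

We count the sign changes of $h$. For $w>0$ and suitable $A,p>0$, the two densities are
$$f_W(w)\propto w^{\nu-1}e^{-Aw^2/2},\qquad f_{\tilde W}(w)\propto e^{-w^2/(2\epsilon^2)}\int_0^\infty t^{\nu'-1}e^{-pt^2/2+wt}\,dt.$$
Integration by parts gives $p\,m_{\nu'}(w)=w+(\nu'-1)/m_{\nu'-1}(w)$. So $R=\log(f_{\tilde W}/f_W)$ satisfies, for some constant $C$,
$$wR'(w)=Cw^2+\frac{\nu'-1}{p}\,\frac{w}{m_{\nu'-1}(w)}-(\nu-1).$$
By Lemma 2(iv), this is a concave function of $w^2$. The signs of $R'$ thus follow a subsequence of $(-,+,-)$, and those of $R$ a subsequence of $(+,-,+,-)$. As $h'>0$ on $w<0$, the latter pattern also describes $h'$ on the whole line. Since $h$ vanishes at both infinities, it has at most two sign changes.

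We now use the variation-diminishing property of the normal kernel (Karlin, 1968, Chapter 5). For a bounded continuous $h\not\equiv0$, the number of real zeros of $h*\phi$, counted with multiplicity, is at most the number of sign changes of $h$. So $\Delta$ has at most two zeros.

However, $h>0$ on $w\le0$, so $e^{y^2/2}\Delta(y)=\int h(w)\phi(w)e^{yw}\,dw$ is positive for sufficiently negative $y$. By (5), $\Delta$ then has at least two zeros below $y_1$, counted with multiplicity. It has another in $(y_1,y_2)$, a contradiction. ∎

#### C.4 Completion of the proof

We can write (3) as
$$\mathrm{PP}^+(x,n)=\int_0^1\pi_{\nu_n}\{\sqrt{c_n}\,\vartheta(x,u)\}\,du.$$
This is continuous and strictly increasing in $x>a_+$, and tends to one as $x\to\infty$. For all $x>a$ we also have
$$1-\mathrm{PP}^+(x,n)>(1-\alpha)H(x,0).\tag{6}$$
Since $\beta\le(1-\alpha)/2$, it follows that $\mathrm{PP}^+(x,n)\ge1-\beta$ exactly on a half-line $[x_n,\infty)$. Here $x_n>a_+$ and equality holds at $x_n$.

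By Lemma 4, power at $\mu\ge0$ is nondecreasing in $n$. Hence $x_{n+1}\le x_n$, and it suffices to treat the design with the smallest $N$. Define
$$e_n(u)=1-\pi_{\nu_n}\{\sqrt{c_n}\,\vartheta(x_n,u)\},\qquad F_n(u)=\int_0^ue_n(v)\,dv.$$
Each $e_n$ is nonincreasing, and $F_n(1)=\beta$.

We show that $F_n\le F_{n+1}$. For $u\le H(x_{n+1},0)$ we have $e_{n+1}(u)=1-\alpha\ge e_n(u)$. For larger $u$, the inequality $e_{n+1}(u)\le e_n(u)$ is equivalent to
$$\sqrt{\frac{c_{n+1}}{c_n}}\ \frac{\vartheta(x_{n+1},u)}{\vartheta(x_n,u)}\ \ge\ \frac{\rho(y)}y,\qquad y=\sqrt{c_n}\,\vartheta(x_n,u),$$
with $\rho$ formed from $\nu_n$ and $\nu_{n+1}$. By Lemma 3 the left side is nondecreasing in $u$. By Lemma 4 the right side is nonincreasing. So $e_{n+1}-e_n$ is first nonnegative and then nonpositive. Its integral is zero, which gives $F_n\le F_{n+1}$.

Fix $\mu\ge0$, and put $u_0=0$ and $u_n=H(x_n,\mu)$. Size $c_n$ is used with probability $u_n-u_{n-1}$, and the replication then fails with probability $e_n(u_n)$. Telescoping as in (4),
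$$\mathrm{T2E}(\mu)=\sum_n(u_n-u_{n-1})\,e_n(u_n)\le\sum_n\{F_n(u_n)-F_n(u_{n-1})\}\le\beta.$$

As $n\to\infty$, the left side of (6) decreases to the right side. A launch therefore occurs exactly when $\tilde p_o<\beta/(1-\alpha)$. At $\mu=0$ the value $\tilde p_o$ is uniform, so $\mathrm{T2E}(0)=\beta$. Finally, the T2E rate of any design is the integral of a nonnegative function that is continuous in $\mu$. By Fatou's lemma it is lower semicontinuous, so the supremum over $\mu>0$ is $\beta$. ∎

### D Proof of Theorem 3

(a) Lower semicontinuity gives $\beta\ge\mathrm{T2E}(0)\ge(1-\alpha)\Pr_0(\text{launch})$. A monotone design that launches at $\tilde p_o$ also launches at all smaller values, so $\Pr_0(\text{launch})\ge\tilde p_o$.

(b) Let $e(z,\mu)$ be the failure probability given $z_o=z$. Then $1-\mathrm{PP}=\int e(z,\mu)\phi(z-\mu)\,d\mu$. Splitting this integral according to whether $\mu\in J$ gives
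$$\int_J(1-\mathrm{PP})\,dz\le\int_J\mathrm{T2E}(\mu)\,d\mu+2\int_0^\infty\{1-\Phi(t)\}\,dt\le\beta L+\sqrt{2/\pi}.\qquad∎$$

### E Proof of Theorem 4

By a linear transformation we may take $\Sigma=I$. We may assume that $K$ has interior points, since otherwise nothing is launched. Let
$$R=\{v:K+tv\subseteq K\text{ for all }t\ge0\}$$
be the recession cone of $K$. It is closed and convex. It contains $K$, because for $y\in K$ the ray $\{y+ty:t\ge0\}$ lies in $K$.

**Effects outside $R$.** Choose a unit vector $v$ with $v^\top\mu<0$ and $v^\top y\ge0$ on $R$. The predictive power is at most $\Phi\{\sqrt{c/(1+c)}\;v^\top z_o\}$. A launch therefore requires $v^\top z_o\ge z_\beta$, which has probability at most $\beta$.

**The launch sets are nested.** Let $r_n=\sqrt{c_n}$, and let $\zeta$ be an independent standard normal vector. Size $c_n$ is allowed on
$$E_n=\big\{z:\Pr\big(z+\sqrt{1+1/c_n}\,\zeta\in K/r_n\big)\ge1-\beta\big\}.$$
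If $z\in E_n$, then $z\in K/r_n$. Otherwise a separating hyperplane would make the probability less than $1/2$. By convexity, reducing the noise scale then cannot reduce the probability. Since also $K/r_n\subseteq K/r_{n+1}$, we obtain $E_n\subseteq E_{n+1}$.

**Effects in the interior of $R$.** Write $z_o=\mu+\eta$ and $z_r=r_N\mu+\xi$, with $\eta$ and $\xi$ independent standard normal vectors. Define
$$X=X(\xi)=\min\{t\ge0:\xi+t\mu\in K\}.$$
This is finite, and failure means $r_N<X$. For $x>0$, the set $\{\xi:X(\xi)=x\}$ lies in the boundary of a convex set and is Lebesgue null.

Fix $L$. If a replication with $N\le L$ fails, then $z_o\in E_{n(X)}$, where $n(X)=\max\{n\le L:r_n<X\}$. On this event put
$$n=n(X),\qquad r=r_n,\qquad\lambda=\frac{r^2}{1+r^2},\qquad C=K-X\mu.$$
The convex set $C$ contains $\xi$ and $K-r\mu$. Because $z_o\in E_n$, the vector $Y=r\eta+\sqrt{1+r^2}\,\zeta$ lies in $C$ with $\zeta$-probability at least $1-\beta$. By convexity, the same is true of
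$$\lambda\xi+(1-\lambda)Y=\lambda T_n+\sqrt{1-\lambda}\,\zeta,\qquad T_n=\xi+\eta/r_n.$$
For each fixed $n$, the right-hand side has, as a function of $\zeta$, exactly the conditional law of $\xi$ given $T_n$. Moreover, $C$ is the set of noise vectors $\xi'$ with $X(\xi')\le X$. In the notation of Lemma 1, we conclude that $q_n(X,T_n)\le\beta$.

The pair laws $(X,T_L),\dots,(X,T_1)$ can be realized by a Markov chain in this order, by adding independent normal noise at each step. The position $L+1-n(X)$ in this chain is nonincreasing in $X$, where we set it to $\infty$ if $X\le r_1$. Lemma 1 therefore bounds the probability of a failure with $N\le L$ by $\beta$. Now let $L\to\infty$.

**Effects on the boundary of $R$.** The cone $R$ is the closure of its interior, so the bound extends by lower semicontinuity. ∎
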